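# The Cost of Replacing Max Pooling at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Max pooling can be replaced by linear maps and ReLUs, and we determine what the replacement costs. Consider networks of $k$ blocks of the form linear–ReLU–linear–ReLU–linear, with arbitrary real weights and skip connections. For every $k$, we prove that computing the maximum of $d$ inputs of sufficient finite precision takes $d^{1+1/(2^k-1)}$ nonzero weights, up to a logarithmic factor. The lower bound tolerates approximation error, adds up over the pools of a layer, and applies to every ordinary ReLU network with $2k+1$ hidden layers.

On the whole unit cube, we show that three hidden layers and $7d^2$ weights achieve arbitrarily small uniform error. This size is optimal at that depth up to a logarithmic factor. In particular, exponentially small error does not require an exponentially large network.

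## 1 Introduction

Many image classifiers do without max pooling and rely on convolutions and ReLUs instead. Matoba et al. (2022) asked what is lost. They approximate the maximum of $d$ values by affine combinations of maxima over smaller pools, reaching uniform error $2^{-d}$ with about $2^d$ terms. They give evidence that this complexity is needed in their class, and leave open what a general network must pay.

In this paper we answer that question by counting multiplications. The cost is governed by depth, and it stops growing once the required error is small. With $k$ blocks of two ReLU layers each, the cost per input is

$$\Delta_k=d^{1/(2^k-1)}$$

up to a factor $O(\log 2\Delta_k)$. The quantity $d\Delta_k$ is also the order of the number of comparisons needed to find a maximum in $k$ parallel rounds (Valiant, 1975; Häggkvist and Hell, 1980). Thus **two ReLU layers are worth one round of comparisons**, however the weights are chosen.

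The main contribution is the lower bound, Theorem 3. The best previous bound at general depth allowed each layer the power of a round. For three hidden layers we raise it from $d^{4/3}$ to $d^2/\log d$, and for five from $d^{16/15}$ to $d^{4/3}/\log d$. Both new exponents are optimal for inputs of finite precision.

### 1.1 Notation

Logarithms are to base 2 unless marked. We write $\mathrm{MAX}$ for the maximum of $d$ variables, and $\mathrm{POOL}:\mathbb R^{Md}\to\mathbb R^M$ for $\mathrm{MAX}$ applied to each of $M$ disjoint pools. Inputs of precision $b$ lie in $G_b=\{0,2^{-b},2\cdot2^{-b},\dots,1\}$.

A *network* is a sequence of levels of units. Each unit forms its *preactivation*, an affine function of the inputs and of units in any earlier levels. A linear unit outputs this number, and a ReLU unit outputs its positive part. The outputs of the network are linear units.

The *size* of a network is its number of nonzero weights. Biases are free, and a shared convolutional weight is counted once per use.

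A *block* is two levels of ReLU units followed by one level of linear units. This is the pattern of the inverted residual block of Sandler et al. (2018). Levels may be empty. A *plain* network has no linear units except its outputs. A plain network with $2k+1$ hidden layers therefore consists of $k$ blocks, one more ReLU level, and the outputs.

## 2 The cost of computing a maximum

### 2.1 The maximum in the theory of deep learning

Two hidden layers suffice to compute $\mathrm{MAX}$ exactly on $\mathbb R^d$ (Brunck et al., 2026), but the explicit network of Zimmermann (2026) has width $2^{O(d\log d)}$.

Safran et al. (2024) approximate $\mathrm{MAX}$ arbitrarily well in mean square with $2k$ hidden layers of width $O(d\Delta_k)$. Their networks make large errors near ties. Their superlinear lower bounds concern one or two hidden layers with exponentially bounded weights.

The closest result to ours is due to Safran (2026): exact computation with $L\ge2$ hidden layers needs width $\Omega(d\Delta_{L-1})$, and hence at least that many weights. His proof lowers some of the inputs until the first layer becomes linear, and then repeats. We use the same outline. To remove two layers at the price of one, we lower the inputs gradually and at random, in the spirit of the random restrictions applied to threshold circuits by Impagliazzo et al. (1997).

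### 2.2 Inputs of finite precision

The first upper bound is the construction of Safran et al. (2024), with a rule for breaking ties.

**Theorem 1.** *For all $d\ge2$ and $k,b\ge1$, there is a network with at most $k$ blocks and size at most $48d\Delta_k$ that equals $\mathrm{MAX}$ on $G_b^d$. As $b\to\infty$, these networks converge to $\mathrm{MAX}$ in $L_p([0,1]^d)$ for every $1\le p<\infty$.*

*Proof.* For a group $x_1,\dots,x_s\in[0,1]$, compute

$$p_a=\sum_{c<a}\mathrm{ReLU}(x_c-x_a+2^{-b})+\sum_{c>a}\mathrm{ReLU}(x_c-x_a),$$

and output $\sum_a\mathrm{ReLU}(x_a-2^bp_a)$. Suppose that any two inputs are equal or at least $2^{-b}$ apart. Then the first maximizer has $p_a=0$ and every other index has $p_a\ge2^{-b}$, so the output is the maximum. This is one block with at most $3s^2$ weights, including a copy of each $x_a$ in the first level.

Now run a tournament. Put $\beta=\lceil\Delta_k\rceil$, and in round $i=0,\dots,k-1$ use groups of size $s_i=2\beta^{2^i}$, with possibly one smaller group. The number of values entering round $i$ is

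$$n_i=\left\lceil\frac{d}{2^i\beta^{2^i-1}}\right\rceil,$$

so $n_k=1$. Stop when one value remains. While $n_i\ge2$ we have $n_is_i\le4d\beta/2^i$, so the total size is at most $24d\beta\le48d\Delta_k$.

For any nonnegative inputs, the output of a group lies between zero and their sum. The network therefore takes values in $[0,d]$ on the cube. It is exact outside a set whose volume tends to zero, which gives the convergence. ∎

### 2.3 Uniform approximation on the cube

Near a tie, the preceding network may select too little or too much. One more layer repairs this: we give each near-winner an interval and read the answer as a length.

**Theorem 2.** *For every $d\ge2$ and $\varepsilon>0$, a plain network $f$ with three hidden layers and size at most $7d^2$ satisfies*

$$\mathrm{MAX}(x)-\varepsilon\le f(x)\le\mathrm{MAX}(x)\qquad\text{for all }x\in[0,1]^d.$$

*For every $j\ge1$, the same guarantee holds for a network with at most $2j$ blocks and size at most $112d\Delta_j$.*

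*Proof.* For a group of $s$ values in $[0,1]$ with maximum $\mu$, set $\Lambda_0=0$ and

$$\lambda_a=\mathrm{ReLU}\Big(1-\frac1\varepsilon\sum_{c\ne a}\mathrm{ReLU}(x_c-x_a)\Big),\qquad \Lambda_a=\lambda_1+\dots+\lambda_a,$$

$$f(x)=\sum_{a=1}^s\big[\mathrm{ReLU}(x_a-\Lambda_{a-1})-\mathrm{ReLU}(x_a-\Lambda_a)\big].$$

The $a$th term is the length of $[\Lambda_{a-1},\Lambda_a]\cap[0,x_a]$. The intervals $[\Lambda_{a-1},\Lambda_a]$ tile $[0,\Lambda_s]$, and $\Lambda_s\ge1$ because a maximizer has $\lambda_a=1$. An interval has positive length only if $\mu-\varepsilon<x_a\le\mu$. Hence $\max(0,\mu-\varepsilon)\le f(x)\le\mu$.

Including copies of the inputs, the size is at most $4s^2+3s\le7s^2$. Taking $s=d$ proves the first claim. For the second, use this construction with error $\varepsilon/j$ in the $j$-round tournament of Theorem 1. Each round fits in two blocks, and the errors of the rounds add. ∎

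Only the magnitude of the weights depends on $\varepsilon$. The exponential cost found by Matoba et al. (2022) thus does not extend from their class to general networks.

## 3 A matching lower bound

In the following theorem, the parameter $g$ trades the strength of the bound against the precision. The main case is $g=2$.

**Theorem 3.** *Let $d\ge3$, $k,M\ge1$ and $n=Md$. Let $2\le g\le d$ and $b\ge35(\log_g d)(\log n)$ be integers. Consider a network consisting of $k$ blocks, one further ReLU level, and the outputs. Suppose that at every point of $G_b^n$, each output differs from that of $\mathrm{POOL}$ by less than $2^{-b}$. Then the size $W$ of the network satisfies*

$$W\ \ge\ \frac{n\,\Delta_k}{1920\,g^3\log(g\Delta_k)}.$$

The plan is to find a box of inputs on which all $k$ blocks are affine, while three coordinates of one pool still compete for its maximum. The one remaining ReLU level cannot resolve that competition. This section gives the three ingredients, and Appendix A.2 assembles them.

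Multiplying all biases by $Q=2^b$ rescales the inputs and outputs by $Q$. We therefore work on $[0,Q]^n$, with error less than $1$ at integer points. ReLU units without incoming weights can be absorbed into biases, so we assume there are at most $W$ ReLU units.

### 3.1 Shrinking boxes

A *box* $B\subseteq[0,Q]^n$ has a set $S$ of *free* coordinates, all ranging over the same interval $[y,y+R]$. Here $y$ is an integer and the *side* $R$ is a power of two. Every other coordinate is fixed at an integer in $[0,y]$. An affine function *cuts* $B$ if it takes both positive and negative values on $B$.

Let $K$ be the power of two in $[40n^5,80n^5)$, and put $\eta=1/(2n^3)$. Given $R\ge K$ and $F\subseteq S$, we *shrink $B$ by $F$* using independent uniform choices:

- Fix each coordinate $a\in F$ at an integer $z_a\in[y,y+R/4)$.
- Choose an integer $y'\in[y+R/4,y+R/2)$, and let the coordinates in $S\setminus F$ range over $[y',y'+R']$, where $R'=R/K$.

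The result is a random box $B'\subseteq B$.

**Lemma 1.** *Let $\ell$ be affine on $B$, with coefficients $(w_a)_{a\in S}$. Let $a_1$ and $a_2$ index the largest and second largest coefficients in absolute value. If $|S|\le1$, or if $F$ contains $a_1$ or $a_2$, then $\ell$ cuts $B'$ with probability at most $\eta$.*

*Proof.* A constant cuts no box, so normalize $|w_{a_1}|=1$. Let $x^\circ$ be the corner of $B'$ whose free coordinates equal $y'$. If $\ell$ cuts $B'$, then $|\ell(x^\circ)|\le nR'$.

The number $\ell(x^\circ)$ is an affine function of the variables $z_a$ and $y'$, with coefficients $w_a$ and $\sum_{a\in S\setminus F}w_a$. One of these coefficients has absolute value at least $1/(2n)$. This is clear if $a_1\in F$, or if $a_2\in F$ and $|w_{a_2}|\ge1/(2n)$. Otherwise $a_1\notin F$ and all other $|w_a|$ are below $1/(2n)$, so the coefficient of $y'$ has absolute value at least $1/2$.

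Condition on all the random variables except the one with this coefficient. For $\ell$ to cut $B'$, that variable must lie in an interval of length at most $4n^2R'$. Such an interval contains at most $5n^2R'$ of its $R/4$ possible values. The probability is therefore at most $20n^2/K\le\eta$. ∎

A *random step* puts each free coordinate in $F$ independently with probability $1-1/g$, and then shrinks by $F$. Put $\theta=g^{-2}+\eta$. By Lemma 1, an affine function cuts the next box with probability at most $\theta$, whatever the current box. Since the boxes are nested,

$$\Pr[\ell\text{ cuts the box after }j\text{ random steps}]\le\theta^j.\tag{1}$$

### 3.2 Removing a block

Call a ReLU unit *settled* on $B$ if all ReLU units on which it depends are settled, and its preactivation, which is then affine on $B$, does not cut $B$. A settled unit is affine on $B$ and remains settled on every sub-box.

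A unit in the second level of a block can change its affine form for as long as one of its parents is unsettled. The key point is that waiting does not help it. A parent stays unsettled with a probability that decays at the same rate as in (1).

**Lemma 2.** *Let $W\le n^2$ and $1\le m\le n$. Suppose that the ReLU units of the first $i$ blocks are settled on a box $B$ with free set $S$ and side $R\ge K^{m+2}$. Then those of the first $i+1$ blocks are settled on a sub-box with side $R/K^{m+2}$ and at least*

$$g^{-m}|S|-2(m+2)g^{2-2m}W$$

*free coordinates.*

*Proof.* Take $m$ random steps, giving $B=B_0\supseteq\dots\supseteq B_m$. A unit in the first level of block $i+1$ has an affine preactivation on $B_0$. By (1), it is unsettled on $B_j$ with probability at most $\theta^j$.

Consider a unit $v$ in the second level, with $s$ parents in the first level. Let $T$ be the first index at which all these parents are settled, with $T=\infty$ if there is none. A union bound gives

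$$\Pr[T=\infty]\le s\theta^m,\qquad \Pr[T=j]\le s\theta^{j-1}\quad(1\le j\le m).$$

The event $T=j$ is determined by the first $j$ steps. On that event the preactivation of $v$ is affine on $B_j$, and (1) applies to the remaining $m-j$ steps. Therefore

$$\Pr[v\text{ is unsettled on }B_m]\le s\theta^m+\theta^m+\sum_{j=1}^m s\theta^{j-1}\theta^{m-j}=(s+1)\theta^m+ms\theta^{m-1}.$$

Let $U$ count the units in the two levels that are unsettled on $B_m$. There are at most $W$ units, and the numbers $s$ sum to at most $W$. Since $\theta\le1$ and $(1+\eta g^2)^m\le e^{1/2}<2$,

$$\mathbb E\,U\le(m+2)W\theta^{m-1}\le2(m+2)g^{2-2m}W.$$

The free set $S_m$ of $B_m$ has expected size $g^{-m}|S|$. Fix an outcome for which $|S_m|-U$ is at least its expectation.

For each unsettled unit of the first level, put in $F$ a free coordinate whose coefficient in that unit's preactivation is largest in absolute value. Shrink by $F$. By Lemma 1 and $W\eta<1$, some outcome settles all these units. Every preactivation in the second level is now affine, so one more shrink settles that level in the same way. These two shrinks remove at most $U$ free coordinates. ∎

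### 3.3 The last hidden layer

One hidden layer cannot compute a maximum of three values exactly (Mukherjee and Basu, 2017; Safran, 2026). We need a version that holds on a finite grid, allows error, and places no bound on the weights.

**Lemma 3.** *Let $h:\mathbb R^2\to\mathbb R$ be an affine function plus a linear combination of fewer than $N$ ReLUs of affine functions, and let $H=300N^4$. Then*

$$|h(u,v)-\max(0,u,v)|\ge1$$

*at some integer point of $[-2H,2H]^2$.*

The idea is that the target bends along only half of the line $u=0$, while each ReLU bends along a whole line. The proof is in Appendix A.1.

## 4 Analysis

### 4.1 Depth against size

For $b\ge35\log d\,\log(Md)$, Theorems 1 and 3 show that the least size $W_k$ of a network with at most $k$ blocks computing $\mathrm{POOL}$ on $G_b^{Md}$ satisfies

$$\frac{Md\,\Delta_k}{15360\log(2\Delta_k)}\ \le\ W_k\ \le\ 48\,Md\,\Delta_k.$$

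Sharing computation between pools therefore saves at most a logarithmic factor. Moreover, the cost per input is bounded exactly when $\Delta_k$ is bounded. For any fixed $A\ge96$, the least number of blocks allowing $A$ multiplications per input is thus $\log\log d+O_A(1)$.

For plain networks with at most $L\ge2$ hidden layers, Theorem 3 applies with $k=\lfloor L/2\rfloor$. In the other direction, the linear units in Theorem 1 are nonnegative. Replacing all but the output by ReLU units gives a plain network with at most $3k-1$ hidden layers. The resulting exponents of $d$, ignoring logarithmic factors, are as follows.

| Hidden layers | Lower bound from Safran (2026), exact on the cube | Lower bound from Theorem 3, on $G_b^d$ | Upper bound on $G_b^d$ |
|---|---|---|---|
| 3 | $4/3$ | $2$ | $2$ |
| 5 | $16/15$ | $4/3$ | $4/3$ |
| $L$ | $1+\frac1{2^{L-1}-1}$ | $1+\frac1{2^{\lfloor L/2\rfloor}-1}$ | $1+\frac1{2^{\lfloor(L+1)/3\rfloor}-1}$ |

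### 4.2 Worst-case and average error

**Corollary 1.** *Let $d\ge3$, and let $f$ be a network with the architecture of Theorem 3, $d$ inputs and size $W$. Norms are taken over $[0,1]^d$.*

1. *Fix $k$ and $\delta\in(0,1)$. For all large $d$, if $\|f-\mathrm{MAX}\|_\infty\le d^{-141/\delta}$, then $W\ge d^{1-\delta}\Delta_k$.*
2. *Let $b=\lceil35\log^2d\rceil$. If $\|f-\mathrm{MAX}\|_\infty<2^{-b}$, or if $\|f-\mathrm{MAX}\|_1\le2^{-(b+2)(d+1)}$, then $W\ge d\Delta_k/(15360\log2\Delta_k)$.*

So a polynomially small worst-case error already forces almost the full cost. At the error $2^{-d}$ considered by Matoba et al. (2022), three hidden layers need $\Omega(d^2/\log d)$ weights, and $7d^2$ suffice. For arbitrarily small mean square error, the construction of Safran et al. (2024) is optimal among $k$-block networks up to the logarithmic factor.

## 5 Conclusion

Replacing max pooling by $k$ ReLU blocks costs as much as finding a maximum in $k$ rounds of comparisons, up to a logarithmic factor. Large weights and skip connections do not reduce this cost.

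Some gaps remain. The lower bound counts weights, and we do not prove it for the number of neurons. For plain networks, the upper and lower exponents agree at 2, 3 and 5 hidden layers only. For uniform error on the whole cube, they agree at three hidden layers, while at greater depth our construction uses twice as many blocks as the lower bound requires.

## Appendix A Proofs

### A.1 Proof of Lemma 3

Suppose that $e=h-\max(0,u,v)$ has absolute value below $1$ at every integer point of the square. Put $\rho=8N+1$ and $\Gamma=32\rho N^2$, so that $N\Gamma\le H$.

On the horizontal line at height $v$, each ReLU $i$ that depends on $u$ has one kink. Its position $p_i(v)$ is affine in $v$, and it changes the slope of $h$ by an amount $c_i$ independent of $v$. Add an index $0$ with $p_0\equiv0$. There are at most $N$ indices.

**Choosing two lines.** Call a pair $i,j$ *far* if $|p_i-p_j|>\Gamma$ somewhere on $[-2H,2H]$. If a far pair is within distance $\rho$ at some height in this range, then the slope of $p_i-p_j$ has absolute value at least $\Gamma/(8H)$. Hence a far pair is within $\rho$ at no more than $16\rho H/\Gamma+1$ integer heights in the range.

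Choose integers $v_-\in[-2H,-H)$ and $v_+\in(H,2H]$ uniformly. A given far pair is within $\rho$ at a given one of these heights with probability at most $16\rho/\Gamma+1/H\le1/N^2$. There are fewer than $N^2$ such events, so we can fix heights at which none occurs.

Join two indices if their positions are within $\rho$ at either height, and let $\mathcal C$ be the connected component of $0$. Joined pairs are not far. Thus $|p_i(v_\pm)|\le(N-1)\Gamma\le H-\rho$ for all $i\in\mathcal C$. Put $c=\sum_{i\in\mathcal C\setminus\{0\}}c_i$.

**Comparing slopes.** For $|u|\le H$, the target equals $\mathrm{ReLU}(u)$ at height $v_-$ and is constant at height $v_+$. At either height, sort the positions of the members of $\mathcal C$ and split them into runs wherever a gap exceeds $\rho$.

Suppose that a run spans $[\alpha,\beta]$. No index outside the run has its position in $[\alpha-\rho,\beta+\rho]$, since it would then belong to $\mathcal C$ and to the run. So $e$ is affine on $[\alpha-\rho,\alpha]$ and on $[\beta,\beta+\rho]$. Each of these intervals contains two integers at distance $\rho-1=8N$, so the slope of $e$ on it has absolute value below $1/(4N)$. The net change of slope across the run therefore has absolute value below $1/(2N)$.

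There are at most $N$ runs. Their changes of slope sum to $c-1$ at height $v_-$ and to $c$ at height $v_+$. Hence $|c-1|<1/2$ and $|c|<1/2$, a contradiction. ∎

### A.2 Proof of Theorem 3

Every input has an outgoing weight, because raising it from $0$ to $Q$ with the others at zero changes a target output by $Q$. Thus $W\ge n$. We may also assume $W\le n^2$, since $n^2\ge n\Delta_k$.

Put $D_0=W/n\ge1$. Given $D_i$, let $m_i$ be the least positive integer satisfying

$$g^{m_i}\ge4(m_i+2)g^2D_i,\tag{2}$$

and put $D_{i+1}=2g^{m_i}D_i$. Note that $m_i\ge3$.

**Step 1: $D_k\ge(d/2)D_0$.** Suppose otherwise. Then $\sum_{i<k}m_i\le\log_gd$, so each $m_i\le n$ and $\sum_{i<k}(m_i+2)\le2\log_gd$.

Starting from $[0,Q]^n$, apply Lemma 2 with $m=m_0,\dots,m_{k-1}$ in turn. Since $n\ge3$, we have $K\le n^9$. The side therefore never falls below

$$Q\,n^{-18\log_gd}\ge n^{17},$$

and every application is allowed. If at least $W/D_i$ coordinates are free before application $i$, then by (2) the number free afterwards is at least

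$$g^{-m_i}\frac W{D_i}-2(m_i+2)g^{2-2m_i}W\ \ge\ \frac W{2g^{m_i}D_i}=\frac W{D_{i+1}}.$$

We obtain a box on which all $k$ blocks are affine, with at least $W/D_k>2M$ free coordinates. Some pool contains three of them.

Let $N=W+1\le2n^2$ and $H=300N^4$. Then $4H\le19200n^8\le n^{17}$, so $4H$ is at most the side of the box. Let $y$ be the lower endpoint of the free interval. Set the three coordinates to

$$y+2H,\qquad y+2H+u,\qquad y+2H+v\qquad(|u|,|v|\le2H),$$

and set all other free coordinates to $y$. The maximum of the pool is then $y+2H+\max(0,u,v)$. The corresponding output of the network is an affine function of $(u,v)$ plus a linear combination of at most $W$ ReLUs of affine functions. Its error is below $1$ at all integer points, contradicting Lemma 3.

**Step 2: solving the recurrence.** The integer $m=\lceil2\log D_i\rceil+8$ satisfies (2), because

$$g^{m-2}\ge64D_i^2\ge4(m+2)D_i.$$

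Hence $m_i+1\le10\log(gD_i)$. The minimality of $m_i$ gives $g^{m_i}<4(m_i+1)g^3D_i$. It follows that

$$D_{i+1}\le80g^3D_i^2\log(gD_i),\qquad \log(gD_{i+1})\le12\log(gD_i).$$

So $\Phi_i=960g^3D_i\log(gD_i)$ satisfies $\Phi_{i+1}\le\Phi_i^2$. By Step 1,

$$(d/2)\,\Phi_0\le\Phi_k\le\Phi_0^{2^k},$$

which gives $\Phi_0\ge\Delta_k/2$. If $D_0\ge\Delta_k$, the theorem holds. Otherwise $\log(gD_0)\le\log(g\Delta_k)$, and

$$\frac Wn=D_0\ge\frac{\Delta_k}{1920\,g^3\log(g\Delta_k)}.\qquad∎$$

### A.3 Proof of Corollary 1

For part 1, apply Theorem 3 with $M=1$, $g=\lceil d^{\delta/4}\rceil$ and $b=\lceil140\delta^{-1}\log d\rceil$. Then $d^{-141/\delta}<2^{-b}$, and $1920g^3\log(g\Delta_k)\le d^\delta$ for large $d$.

The uniform case of part 2 is Theorem 3 with $M=1$ and $g=2$. For the $L_1$ case, put $P=2^b+1$ and choose $t$ uniformly in $[0,1/2)^d$. For $z\in\{0,\dots,2^b\}^d$, the points $(z+t)/P$ range over disjoint subcubes of $[0,1]^d$, each of volume $(2P)^{-d}$. Thus

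$$\mathbb E_t\sum_z\big|(f-\mathrm{MAX})((z+t)/P)\big|\le(2P)^d\,\|f-\mathrm{MAX}\|_1<\frac1{2P}.$$

Fix $t$ for which the sum is below $1/(2P)$. Since $|\mathrm{MAX}(z+t)-\mathrm{MAX}(z)|<1/2$, the function $z\mapsto Pf((z+t)/P)$ differs from $\mathrm{MAX}(z)$ by less than $1$ at every such $z$. It is computed by a network of the same architecture and size as $f$, so Theorem 3 applies after rescaling. ∎
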